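# Limits of Symmetric Multisecant Updates: Tight Complexity on Quadratics with a Non-Scalar Reference Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetric multisecant update of Scieur, Liu, Pumir and Boumal fits all stored secant equations while staying close to a reference matrix. We show that the reference does not act as a preconditioner, and we determine how much is lost. We study convex quadratics, with full memory and vanishing regularization. Suppose that the Hessian is at least $\mu I$, and that the reference dominates the Hessian and has spectrum in $[\ell,L]$, where $\mu\le\ell\le L/2$. Over all dimensions, the Type-I method then needs in the worst case
$$\Theta\Big(\frac{L}{\sqrt{\mu\ell}}\Big(1+\ln\frac{\ell}{\mu}\Big)\ln\frac1\varepsilon\Big)$$
unit steps to reach relative accuracy $\varepsilon\le 1/4$. No line search improves the lower bound. The conjugate gradient rate $\sqrt{L/\mu}$ is therefore missed by a logarithmic factor at $\ell=L/2$, and replaced by the gradient descent rate at $\ell=\mu$. If only the relative accuracy of the reference is bounded, any strictly decreasing convergence curve can follow the first two steps, even when the error in the reference has rank one.

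## 1 Introduction

We consider quasi-Newton (qN) methods on the quadratic
$$f(x)=\tfrac12(x-x_\star)^TQ(x-x_\star),\qquad Q\succ0,\quad x\in\mathbb R^d .$$
Scieur et al. (2021) estimate the Hessian by a regularized symmetric least-squares fit to the secant equations. On a quadratic these equations are compatible. As the regularization $\lambda$ tends to zero, their Type-I method with full memory becomes
$$
\begin{aligned}
B_k&=\operatorname*{argmin}_{B=B^T}\|B-B_{\rm ref}\|_F\quad\text{s.t.}\quad B\,\Delta X_k=\Delta G_k,\\
x_{k+1}&=x_k-h_kB_k^{-1}\nabla f(x_k).
\end{aligned}\tag{1}
$$
Here $\Delta X_k$ and $\Delta G_k$ collect all past differences of iterates and of gradients, and $B_0=B_{\rm ref}$.

A main attraction of this method is its announced optimality on quadratics with unit steps. Theorem 1 of Scieur et al. gives a conjugate gradient (CG) rate in terms of the condition number of $\tilde HQ$. It assumes that the iterates lie in $x_0+\tilde H\operatorname{span}\{\nabla f(x_0),\nabla f(x_1),\dots\}$ for a fixed $\tilde H\succ0$. The authors verify this with $\tilde H=B_{\rm ref}^{-1}$ for the multisecant Broyden and BFGS updates, and conclude that a good reference should speed up convergence. They do not verify it for (1).

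For a multiple of the identity, the assumption is easy to check (Section 2.1). In this paper we show that the CG rate does not extend to other references, and we find the rate that replaces it.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. Steps are unitary ($h_k=1$) unless stated otherwise. We set
$$g_k=\nabla f(x_k),\qquad E=B_{\rm ref}-Q,\qquad \mathcal S_k=\operatorname{span}\{x_1-x_0,\dots,x_k-x_0\},$$
and let $\Pi_k$ be the orthogonal projector onto $\mathcal S_k^\perp$. The minimizer of $f$ on $x_0+\mathcal S_k$ is $\bar x_k$, its gradient is $\bar g_k$, and $r_k=\sqrt{2f(\bar x_k)}$. The matrix $Z$ is the shift with ones just below the diagonal.

For $0<\mu\le\ell\le L$, the class $\mathcal Q(\mu,\ell,L)$ consists of the instances $(f,x_0,B_{\rm ref})$, in any dimension, such that
$$\mu I\preceq Q\preceq B_{\rm ref},\qquad \ell I\preceq B_{\rm ref}\preceq LI .$$
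The usual choice $B_{\rm ref}=LI$ corresponds to $\ell=L$. Throughout this class, CG preconditioned by $B_{\rm ref}$ reaches relative accuracy $\varepsilon\le1/4$ in $O(\sqrt{L/\mu}\,\ln(1/\varepsilon))$ iterations.

### 1.2 Related work

With compatible secant equations, (1) is the multisecant form of Powell's symmetric Broyden update (Schnabel, 1983). Forsgren and Odland (2018) characterize the qN methods that reproduce CG under exact line search. Ansari-Önnestam and Forsgren (2024) obtain finite termination without it. Recent negative results on acceleration concern finite memory, for Anderson acceleration (Lerman and Zhang, 2026) and for subspace optimization (Kuruzov et al., 2026). Our examples keep the whole history.

The closest lower bound we know is due to Knyazev and Lashuk (2007). They show that CG with a preconditioner chosen adversarially at each step can be as slow as steepest descent. In our setting the reference is fixed once, and the slowdown comes from the update itself. Prescribing a whole convergence curve follows the example of Greenbaum, Pták and Strakoš (1996) for GMRES.

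Our logarithm comes from the norm of triangular truncation (Kwapień and Pełczyński, 1970), which Oswald (1994) used in the worst-case analysis of SOR. We bound it by the standard dyadic decomposition. The matching example uses a commutator with a Hilbert-type transform, a classical object (Coifman et al., 1976). It perturbs the tridiagonal quadratic familiar from first-order lower bounds (Nesterov, 2004).

### 1.3 Contributions

We address the following question.

> *What does the symmetric multisecant method guarantee on quadratics when its reference is not a multiple of the identity?*

All answers below concern full memory and $\lambda\to0$.

- We prove a lower bound on $\mathcal Q(\mu,\ell,L)$ for $L\ge2\mu$, valid for every step-size rule (Theorem 1).
- We prove an upper bound that matches it up to an absolute constant when $L\ge2\ell$ (Theorem 2). Its proof uses no Krylov structure.
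- We characterize the convergence curves that are possible when $Q\preceq B_{\rm ref}\preceq\kappa Q$ (Theorem 3). The value of $\kappa$ constrains only the first two steps.

**Organization of the paper.** Section 2 describes the iterates and a way to prescribe them. Section 3 gives the worst-case rate, and Section 4 treats references that are accurate in the relative sense. Longer proofs are in the appendices.

## 2 Symmetric Multisecant Steps on Quadratics

### 2.1 Explicit Formula and Step Sizes

**Proposition 1.** *The estimate in (1) is $B_k=Q+\Pi_kE\Pi_k$. Suppose these matrices are invertible, as they are when $E\succeq0$. Then the unit step from $x_{k-1}$ is the unique point $x_k$ satisfying*
$$g_k=-\Pi_{k-1}E\,\Pi_{k-1}(x_k-x_0).\tag{2}$$
*A run $(x_k')$ with arbitrary step sizes satisfies $x_k'\in x_0+\mathcal S_k$, so $2f(x'_k)\ge r_k^2$. If its step sizes are nonzero, it uses the same matrices $B_k$, and $x_k'-B_k^{-1}\nabla f(x_k')=x_{k+1}$.*

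*Proof.* The feasible matrices are $Q+\Pi_kX\Pi_k$ with $X$ symmetric, and $X\mapsto\Pi_kX\Pi_k$ is an orthogonal projection for the Frobenius inner product. This gives $B_k$. The step equation reads $g_k=(Q-B_{k-1})(x_k-x_{k-1})$, which is (2).

Since $B_j=Q$ on $\mathcal S_j$, the point $x-B_j^{-1}\nabla f(x)$ equals $x_{j+1}$ for every $x\in x_0+\mathcal S_j$. If the steps of the second run span $\mathcal S_j$, then after one more step they span $\mathcal S_{j+1}$, or still $\mathcal S_j$ if the step size is zero. Induction concludes. ∎

When $E\succeq0$, we also have $f(x_{k+1})\le f(\bar x_k)$ (Appendix A).

Suppose now that $B_{\rm ref}=LI\succeq Q$. If $\mathcal S_k$ is the $k$th Krylov space of $(Q,g_0)$, the next Krylov space is invariant under $B_k$. It therefore contains $x_{k+1}-x_0=-B_k^{-1}g_0$. By induction, the method is at most one step behind CG. This is the benchmark for what follows.

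### 2.2 Prescribing the Iterates

Equation (2) shows that the gradients are scaled columns of the lower triangular part of $E$, in a basis adapted to the spaces $\mathcal S_k$. Reversing this relation produces examples.

**Lemma 1.** *Let $u\in\mathbb R^d$ have positive entries and let $\tau_1,\dots,\tau_d>-1$. Set $T=\operatorname{diag}(1+\tau_k)$, and let $U$ be lower triangular with $U_{jk}=u_j/u_k$ for $j\ge k$. Let $A$ be lower triangular with unit diagonal. Let $\hat E$ be the symmetric matrix whose lower triangular part, diagonal included, is*
$$\Gamma=A(UT-I).\tag{3}$$
*For a positive diagonal matrix $D$, consider*
$$f(x)=\tfrac12\|A^TDx-u\|^2,\qquad x_0=0,\qquad B_{\rm ref}=D(AA^T+\hat E)D .$$
*Assume that $AA^T+\Pi\hat E\Pi$ is invertible for each projector $\Pi$ onto trailing coordinates. This holds if $\hat E\succeq0$. Then, for $1\le k\le d$, the space $\mathcal S_k$ is spanned by the first $k$ coordinate vectors, and*
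$$r_k^2=\sum_{j>k}u_j^2,\qquad 2f(x_k)=r_k^2+\Big(\frac{\tau_ku_k}{1+\tau_k}\Big)^2 .$$

*Proof.* Let $e_k$ be the coordinate vectors. Put $t_k=u_k/(1+\tau_k)$ and
$$z_k=t_k(UT-I)e_k=\sum_{j\ge k}u_je_j-t_ke_k .$$
The point $x_k=D^{-1}A^{-T}(u-z_k)$ is supported on the first $k$ coordinates, and the $k$th entry of $Dx_k$ is $t_k\ne0$. Its gradient is
$$-DAz_k=-t_kD\Gamma e_k=-\Pi_{k-1}D\hat ED\,\Pi_{k-1}x_k,$$
where $\Pi_{k-1}$ removes the first $k-1$ coordinates. By (2) and induction, these points are the iterates. The formulas follow because $2f(x_k)=\|z_k\|^2$ and $A^TD$ is upper triangular. ∎

Any $\hat E\succeq0$ with positive diagonal can be used: take $\tau_k=\hat E_{kk}$ and solve (3) for $A$. If $\tau_k=\tau>0$ and $u_k=\rho^k$ with $0<\rho<1$, this gives
$$A=\Gamma(I-\rho Z)(\tau I+\rho Z)^{-1}.\tag{4}$$
In that case, for every step-size rule and every $k\le d/2$,
$$\frac{f(x_k)}{f(x_0)}\ge\frac{\rho^{2k}-\rho^{2d}}{1-\rho^{2d}}\ge\frac12\rho^{2k}.\tag{5}$$

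**A first example.** Take $\hat E_{jk}=2\rho^{1+|j-k|}$, so that $0\preceq\hat E\preceq2\rho\frac{1+\rho}{1-\rho}I$. Then $\Gamma=2\rho(I-\rho Z)^{-1}$, and (4) gives $A=(I+Z/2)^{-1}$. With $D=I$,
$$\tfrac49I\preceq Q\preceq4I,\qquad Q\preceq B_{\rm ref}\preceq\frac4{1-\rho}I .$$
After scaling, for any $L>9\mu$ we obtain an instance of $\mathcal Q(\mu,\mu,L)$ on which (5) holds with $\rho=1-9\mu/L$. The method is not accelerated here. It would be with the cruder reference $LI$.

## 3 Worst-Case Rate of Convergence

The example is one end of a family of rates. Define
$$N_-=\frac{L+(L-\ell)\ln(\ell/\mu)}{\sqrt{\mu\ell}},\qquad N_+=\frac{L+L\ln(\ell/\mu)}{\sqrt{\mu\ell}} .$$

**Theorem 1 (Lower bound).** *There is an absolute constant $C$ with the following property. For $0<\mu\le\ell\le L$ with $L\ge2\mu$, and for every $d\ge2$, there is an instance of $\mathcal Q(\mu,\ell,L)$ in $\mathbb R^d$, with $B_{\rm ref}$ diagonal, on which (1) with any step sizes satisfies*
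$$f(x_k)\ge\tfrac12\exp(-Ck/N_-)\,f(x_0)\qquad\text{for all }k\le d/2 .$$

**Theorem 2 (Upper bound).** *On every instance of $\mathcal Q(\mu,\ell,L)$, method (1) with unit steps satisfies*
$$f(x_k)\le2\exp\big(-k/(21N_+)\big)\,f(x_0)\qquad\text{for all }k .$$
*The same bound holds for nonzero step sizes that do at least as well as the unit step, such as exact line search.*

The proofs are in Appendices B and C. Since $N_-\ge(1-\ell/L)N_+$, they give the following.

**Corollary 1.** *Let $\mu\le\ell\le L/2$ and $\varepsilon\le1/4$. The worst-case number of unit steps needed to reach $f(x_k)\le\varepsilon f(x_0)$ on $\mathcal Q(\mu,\ell,L)$ is $\Theta(N_+\ln(1/\varepsilon))$, with absolute constants.*

The table shows the factor multiplying $\ln(1/\varepsilon)$, for large $L/\mu$.

| Lower bound on $B_{\rm ref}$ | Method (1) | Preconditioned CG |
|---|---|---|
| $\ell=L$ | $\Theta(\sqrt{L/\mu})$ | $O(\sqrt{L/\mu})$ |
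| $\ell=L/2$ | $\Theta(\sqrt{L/\mu}\,\ln(L/\mu))$ | $O(\sqrt{L/\mu})$ |
| $\ell=\mu$ | $\Theta(L/\mu)$ | $O(\sqrt{L/\mu})$ |

The logarithm is present for every fixed ratio $L/\ell>1$. Thus a diagonal reference whose entries differ by at most one percent already rules out a uniform CG rate.

**The condition $B_{\rm ref}\succeq Q$.** This condition cannot be removed from Theorem 2, even with a line search.

**Proposition 2.** *For $0<\delta\le1/4$ and $d\ge2$, there is an instance with $I\preceq Q\preceq9I$ and $\|B_{\rm ref}-I\|\le2\delta$ on which all $B_k$ are positive definite and, for any step sizes,*
$$f(x_k)\ge\tfrac14\delta^2f(x_0)\qquad\text{for all }k<d .$$

## 4 Accurate Reference Matrices

The quality of a preconditioner is usually measured by a relative bound $Q\preceq B_{\rm ref}\preceq\kappa Q$. For (1), such a bound says nothing about progress after the second step.

**Theorem 3.** *Let $\kappa>1$, $d\ge2$ and $f_0,\dots,f_d>0$. There is an instance in $\mathbb R^d$ with $Q\preceq B_{\rm ref}\preceq\kappa Q$ whose unit-step iterates satisfy $f(x_k)=f_k$ for $0\le k\le d$ if and only if $f_0>f_1>\dots>f_d$ and*
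$$f_1<(\kappa-1)\Big(\sqrt{(f_0-f_2)(f_1-f_2)}-(f_1-f_2)\Big).\tag{6}$$
*The instance can be chosen so that $B_{\rm ref}-Q$ has rank one.*

**Corollary 2.** *For $2\le k<d$, the supremum of $f(x_k)/f(x_0)$ over instances with $Q\preceq B_{\rm ref}\preceq\kappa Q$ equals $\big(\frac{\kappa-1}{\kappa+1}\big)^2$. The lower bound holds for any step sizes, with $B_{\rm ref}-Q$ of rank one.*

So $d-1$ iterations guarantee no more than a single exact line search along $B_{\rm ref}^{-1}g_0$. On the rank-one instances, preconditioned CG terminates in two steps. Theorem 2 implies that long stagnation of this kind requires an ill-conditioned $Q$.

The Type-II method uses $x_{k+1}=x_k-H_kg_k$, where $H_k$ is the symmetric matrix closest to $H_{\rm ref}$ in Frobenius norm with $H_k\Delta G_k=\Delta X_k$. It does not even decrease the objective.

**Proposition 3.** *Let $\kappa>1$, $d\ge2$, and let $f_2,\dots,f_d$ be arbitrary positive numbers. There is an instance with $Q\preceq H_{\rm ref}^{-1}\preceq\kappa Q$ and $f(x_0)\le1$ on which the full-memory Type-II method with unit steps gives $f(x_k)=f_k$ for $2\le k\le d$.*

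Propositions 2 and 3, Theorem 3 and Corollary 2 are proved in Appendix D.

## 5 Discussion and Future Directions

The loss comes from measuring $B-B_{\rm ref}$ in a norm unrelated to $B_{\rm ref}$. If one minimizes $\|B_{\rm ref}^{-1/2}(B-B_{\rm ref})B_{\rm ref}^{-1/2}\|_F$ instead, the change of variables $x\mapsto B_{\rm ref}^{1/2}x$ leads back to the scalar case. For $B_{\rm ref}\succeq Q$, the method is then at most one step behind preconditioned CG. Scieur et al. suggest weighted norms as a possible improvement. Our results show that without a weight their method cannot have this guarantee.

Several points remain open. The constant in Theorem 1 is very large, and we have not tried to reduce it. The two bounds differ by a factor of up to $L/(L-\ell)$, so we have not determined the transition as $\ell\to L$. Finally, we have not treated a fixed regularization $\lambda>0$.

## A Structure of the Iterates

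Assume $E\succeq0$, and consider indices $k\ge1$ with $g_k\ne0$. By (2), we can write $\Pi_{k-1}(x_k-x_0)=t_ke_k$ with $t_k>0$ and $\|e_k\|=1$. The vectors $e_1,\dots,e_k$ form an orthonormal basis of $\mathcal S_k$, and
$$g_k=-t_k\Pi_{k-1}Ee_k,\qquad E_{kk}:=e_k^TEe_k>0 .\tag{7}$$

Let $d_k\in e_k+\mathcal S_{k-1}$ be $Q$-orthogonal to $\mathcal S_{k-1}$. Define
$$a_k=d_k^TQd_k,\qquad\tau_k=E_{kk}/a_k,\qquad p_k=(1+\tau_k)t_k^2a_k,\qquad q_k=\tau_kp_k .$$
The gradients $\bar g_{k-1}$, $g_k$ and $\bar g_k$ are all orthogonal to $\mathcal S_{k-1}$, and $d_k^Tg_k=-t_kE_{kk}$. Therefore
$$x_k=\bar x_{k-1}+t_kd_k,\qquad\bar x_k=x_k+\tau_kt_kd_k .$$
It follows that
$$(1+\tau_k)g_k=\bar g_k+\tau_k\bar g_{k-1},\qquad e_k^T\bar g_{k-1}=-p_k/t_k,\tag{8}$$
$$r_{k-1}^2-r_k^2=p_k+q_k,\qquad t_k^2E_{kk}=\frac{p_kq_k}{p_k+q_k},\qquad2f(x_k)=r_k^2+\tau_k^2t_k^2a_k .\tag{9}$$
In particular, $r_k^2<2f(x_k)<r_{k-1}^2$. If instead $g_k=0$, then $f(x_k)\le f(\bar x_{k-1})$ trivially.

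## B Proof of Theorem 1

We build the matrices of Lemma 1 as sections of operators on square-summable sequences indexed by $\mathbb Z$. Here $Z$ denotes the bilateral shift. Under $v\mapsto\sum_kv_kz^k$, a function of $Z$ acts by multiplication on the circle $|z|=1$. Functions analytic near the closed disc give lower triangular operators.

Write $[X]$ for the section of $X$ on the indices $1,\dots,d$. Then $\|[X]\|\le\|X\|$, and $[XY]=[X][Y]$ when $X$ and $Y$ are lower triangular.

Fix $\gamma\ge0$ and an integer $J\ge1$. Set
$$\theta=\frac\gamma{1+\gamma},\qquad\Lambda=\sum_{j=2}^J\frac1j,\qquad M=3(1+\gamma)J,$$
$$N=3J^2(1+\gamma+\gamma\Lambda),\qquad\rho=1-\frac1N .$$
Note that $\Lambda\le J/2$, $N\ge M\ge3$, and $\rho\ge\max\{\theta,2/3\}$.

### B.1 A Commutator

Define
$$\psi(z)=\frac1{1+M(1-z)},\qquad\varphi(z)=\sum_{j=2}^J\frac{\psi(z)^j}j .$$
On the circle, $|\psi|^{-2}=1+M(M+1)|1-z|^2$. Hence $|\psi|\le1$ and $|\psi|\,|1-z|\le1/M$.

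Choose $\alpha\in(0,\pi/3]$ with $|1-e^{i\alpha}|=3/M$. Let $W=\operatorname{diag}(\cos\alpha k)$ and
$$K=W\varphi(Z)-\varphi(Z)W .$$
This operator is real and strictly lower triangular. Let $F$ be the Fourier projector onto the arc $\Omega=\{|1-z|\le1/(MJ)\}$.

The next lemma says that $K$ has a bounded symmetric part, yet amplifies low frequencies by a factor of order $\ln J$.

**Lemma 2.** *For every real sequence $v$:*

(a) $|\langle Kv,v\rangle|\le24\|\psi(Z)v\|^2$;

(b) $\|K\|\le J$ *and* $\|K(I-Z)\|\le\dfrac5{6(1+\gamma)}$;

(c) $\Lambda\|Fv\|\le2\|Kv\|+2\|v\|$.

*Proof.* (a) We use the classical bound $|\sum_{j=1}^n\sin(j\vartheta)/j|<2$, valid for all $n$ and $\vartheta$ (Gronwall, 1912). The sums starting at $j=2$ are then bounded by $3$, and Abel summation gives $|\operatorname{Im}\varphi|\le3|\psi|^2$.

The operator $W$ averages the two rotations $z\mapsto e^{\pm i\alpha}z$. Each rotation changes $1/\psi$ by at most $3$, so $\|\psi(Z)Wv\|\le4\|\psi(Z)v\|$. Therefore
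$$|\langle Kv,v\rangle|=|\langle(\varphi(Z)-\varphi(Z)^T)v,Wv\rangle|\le6\|\psi(Z)v\|\,\|\psi(Z)Wv\|\le24\|\psi(Z)v\|^2 .$$

(b) We have $|\varphi|\le\Lambda|\psi|$, so $\|K\|\le2\Lambda\le J$ and $\|\varphi(Z)(I-Z)\|\le\Lambda/M$. Also $\|ZW-WZ\|\le3/M$. Commuting $W$ with $I-Z$ in the second term of $K$ gives $\|K(I-Z)\|\le5\Lambda/M$, which implies the claim.

(c) On $\Omega$ we have $|1-\psi|\le1/J$, and hence $|\varphi-\Lambda|\le1$. On the rotations of $\Omega$ by $\pm\alpha$ and $\pm2\alpha$, we have $|1-z|\ge2/M$. There $|\psi|\le1/2$ and $|\varphi|\le1/4$. With $W'=\operatorname{diag}(\cos2\alpha k)$,
$$FWK=\tfrac12F\varphi(Z)+\tfrac12FW'\varphi(Z)-FW\varphi(Z)W .$$
Thus $\|FWK-\frac\Lambda2F\|\le\frac12+\frac18+\frac14<1$, which proves (c). ∎

### B.2 The Instance and Its Reference Matrix

Set
$$\Gamma=4I+\rho Z+\theta Z(I-\theta Z)^{-1}+\frac\gamma{100}K,\qquad\hat E=\Gamma+\Gamma^T-4I,$$
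$$A=\Gamma(I-\rho Z)(4I+\rho Z)^{-1}.$$
The sections of these operators satisfy (4) with $\tau=4$. We have
$$\hat E=3I+\rho(Z+Z^T)+P+\frac\gamma{100}(K+K^T),$$
where $P$ is multiplication by
$$\frac{1-\theta^2}{|1-\theta z|^2}=\frac{1+2\gamma}{1+\gamma(\gamma+1)|1-z|^2}\ge(1+2\gamma)|\psi|^2 .$$
By Lemma 2(a), $P$ dominates the commutator term, so $\hat E\succeq I$. Hence (5) holds for every choice of $D$. We also note that $\|P-I\|\le2\gamma$.

Next, $A=I-\rho Z+X$ with
$$X=\Big(\theta Z(I-\theta Z)^{-1}+\frac\gamma{100}K\Big)(I-\rho Z)(4I+\rho Z)^{-1}.$$
Since $\theta\le\rho\le1$, we have $|1-\rho z|\le2|1-\theta z|$. Lemma 2(b) gives
$$\|K(I-\rho Z)\|\le\|K(I-Z)\|+\frac{\|K\|}N\le\frac7{6(1+\gamma)} .$$
Therefore $\|X\|\le\frac13(2+\frac7{600})\theta\le\theta$.

In $[A][A]^T+[\hat E]$, the terms $\rho[Z+Z^T]$ cancel. We obtain
$$[A][A]^T+[\hat E]=D_0+\Delta,\qquad D_0=5I+\rho^2[Z][Z]^T,$$
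with
$$\|\Delta\|\le2\gamma+0.48\gamma+4\theta+\theta^2\le7.5\gamma .$$
The matrix $D_0$ is diagonal, with entries in $[5,6]$.

Let $\tilde B=D_0^{-1/2}(D_0+\Delta)D_0^{-1/2}$. Then $\|\tilde B-I\|\le1.5\gamma$, $\tilde B\succeq I/6$ and $\tilde B_{11}=1$. Its smallest eigenvalue $\beta$ lies in $[1/6,1]$, and its largest is at most $\beta+3\gamma\le\beta(1+18\gamma)$. Choosing $D=\sqrt{\ell/\beta}\,D_0^{-1/2}$ in Lemma 1 gives
$$\ell I\preceq B_{\rm ref}\preceq(1+18\gamma)\ell I,\qquad Q\succeq\frac\ell6\,\|[A]^{-1}\|^{-2}I .\tag{10}$$

### B.3 Strong Convexity

Consider
$$Y=\Gamma(I-\theta Z)=y(Z)+\frac\theta{100}K+\frac{\gamma\theta}{100}K(I-Z),$$
where $y(z)=4+(\rho-3\theta)z-\rho\theta z^2$. On the circle, $|y-4|\le3$. By Lemma 2(b), the last term has norm at most $0.01$. With Lemma 2(a), this gives
$$\langle Yv,v\rangle\ge(1-0.24-0.01)\|v\|^2=\tfrac34\|v\|^2 .$$
So $Y$ is invertible. Its inverse is lower triangular, since it equals $\epsilon\sum_{n\ge0}(I-\epsilon Y)^n$ for small $\epsilon>0$. Moreover,
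$$\|v\|\le\tfrac43\|Yv\|,\qquad\theta\|Kv\|\le100\big(\|Yv\|+7.01\|v\|\big)\le1035\|Yv\| .$$
Lemma 2(c) now yields
$$(1+\theta\Lambda)\|Fv\|\le2\theta\|Kv\|+3\|v\|\le2074\|Yv\| .$$

We have $A^{-1}=(4I+\rho Z)\chi(Z)Y^{-1}$, where
$$\chi(z)=\frac{1-\theta z}{1-\rho z}=1+\frac{(\rho-\theta)z}{1-\rho z}.$$
On the whole circle, $|\chi|\le(1-\theta)N=3J^2(1+\theta\Lambda)$. Outside $\Omega$, we have $|1-\rho z|\ge|1-z|/2\ge1/(2MJ)$, so $|\chi|\le1+6J^2\le7J^2$. Splitting $v$ into $Fv$ and $v-Fv$, we get
$$\|\chi(Z)v\|\le3J^2(1+\theta\Lambda)\|Fv\|+7J^2\|v\|\le6300J^2\|Yv\| .$$
Thus $\|[A]^{-1}\|\le\|A^{-1}\|\le31500J^2$. By (10),
$$Q\succeq\frac{\ell}{C_0J^4}I,\qquad C_0=10^{10}.$$

### B.4 Choice of the Parameters

Below, $c$ denotes positive absolute constants.

*Case $\ell\ge C_0\mu$.* Take $\gamma=(L/\ell-1)/18$ and $J=\lfloor(\ell/(C_0\mu))^{1/4}\rfloor$. The instance belongs to $\mathcal Q(\mu,\ell,L)$. We have $J^2\ge c\sqrt{\ell/\mu}$ and
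$$1+\Lambda\ge\max\{1,\ln(J+1)\}\ge c\,(1+\ln(\ell/\mu)).$$
Hence $N=3J^2(1+\gamma(1+\Lambda))\ge cN_-$. Since $\rho^{2k}\ge\exp(-4k/N)$, the bound follows from (5).

*Case $\ell<C_0\mu\le L$.* Apply the first case to the smaller class $\mathcal Q(\mu,C_0\mu,L)$. For both classes, $N_-$ is within an absolute factor of $L/\mu$.

*Case $2\mu\le L<C_0\mu$.* Here $N_-$ is bounded by an absolute constant. In (4), take $\rho=1/6$, $\Gamma=2\rho I+\rho Z$ and $A=I-\rho Z$. Then $\hat E\succeq0$, and $AA^T+\hat E$ is diagonal with entries at most $(1+\rho)^2$. Choose $D$ so that $B_{\rm ref}=LI$. Then $Q\succeq\frac{25}{49}LI\succeq\mu I$, and (5) concludes.

Finally, (1) commutes with orthogonal changes of variables, so $B_{\rm ref}$ can be made diagonal. ∎

## C Proof of Theorem 2

We use the notation of Appendix A. The aim is to find a weighted average of the iterates with a small gradient. The first lemma provides the weights.

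### C.1 A Bound on Each Step

**Lemma 3.** *Let $k\ge2$ and $g_k\ne0$. Define*
$$\sigma_k=\frac{\ell\,q_{k-1}}{p_k(p_k+q_{k-1})}.$$
*Then $\sigma_kt_k^2\le1$ and $\sigma_kt_k^2E_{kk}\le\ell$.*

*Proof.* The second claim follows from $\sigma_k\le\ell/p_k$ and (9).

For the first, choose a unit vector $v=\sum_{j\le k}v_je_j$ orthogonal to the $k-1$ vectors $\bar g_0,\dots,\bar g_{k-2}$. It is also orthogonal to $\bar g_k$. Put $\zeta=v^T\bar g_{k-1}$. By (8), $|\zeta|=|v_k|\,p_k/t_k\le p_k/t_k$.

The vectors $d_j$ form a $Q$-orthogonal basis of $\mathcal S_k$, and $\bar g_j-\bar g_{j-1}=(1+\tau_j)t_jQd_j$. Hence
$$v^TQv=\sum_{j\le k}\frac{(v^T\bar g_j-v^T\bar g_{j-1})^2}{p_j+q_j}=\frac{\zeta^2}{p_{k-1}+q_{k-1}}+\frac{\zeta^2}{p_k+q_k}.$$
Completing squares and using (7)–(9), we also have
$$
\begin{aligned}
v^TEv&=\sum_{j\le k}\big(2v_j\,v^T\Pi_{j-1}Ee_j-E_{jj}v_j^2\big)\le\sum_{j\le k}\frac{(v^Tg_j)^2}{t_j^2E_{jj}}\\
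&=\frac{\zeta^2p_{k-1}}{q_{k-1}(p_{k-1}+q_{k-1})}+\frac{\zeta^2q_k}{p_k(p_k+q_k)}.
\end{aligned}
$$
Adding the two expressions gives
$$\ell\le v^TB_{\rm ref}v\le\zeta^2\Big(\frac1{q_{k-1}}+\frac1{p_k}\Big)\le\frac{p_k(p_k+q_{k-1})}{t_k^2\,q_{k-1}},$$
which is the claim. ∎

### C.2 The Weights Are Large When Progress Is Slow

Let $n=\lceil12N_+\rceil$ and $\kappa=L/\mu$. Since $N_+\ge\sqrt\kappa$, we have $n\ge\frac52\log_2(2\kappa)$. Fix $s\ge0$ and put $s'=s+n+1$.

Suppose, for a contradiction, that $r_{s'}^2>r_s^2/2$. Rescale $x_0-x_\star$ so that $r_s=1$. All gradients $g_k$ with $k\le s'$ are nonzero, and (9) gives
$$\sum_{k=s+1}^{s'}(p_k+q_k)<\tfrac12 .\tag{11}$$
For $s<k\le s'$, equation (7) and $0\preceq E\preceq LI$ imply
$$Lt_k^2E_{kk}\ge\|g_k\|^2\ge2\mu f(x_k)>\mu/2 .\tag{12}$$
By (9) and (11), both $p_k$ and $q_k$ lie in $[1/(2\kappa),1/2]$. Consequently $\tau_k\ge1/\kappa$ and $E_{kk}=\tau_ka_k\ge\mu/\kappa$.

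We next bound the product of the $\tau_k$ from below. Put $\beta_k=\prod_{j=k+1}^{s'}(-\tau_j)$. By (8), the following sum telescopes:
$$\sum_{k=s+1}^{s'}\beta_k(1+\tau_k)g_k=\bar g_{s'}-\beta_s\bar g_s .$$
Let $v=\sum_{k=s+1}^{s'}v_ke_k$ with $v_k=\beta_k(1+\tau_k)t_k$, and let $V^2=\sum_kE_{kk}v_k^2$. Take the inner product with $v$, which is orthogonal to $\bar g_{s'}$. By (7),
$$\beta_s\,v^T\bar g_s=\sum_kv_k\,v^T\Pi_{k-1}Ee_k=\tfrac12v^TEv+\tfrac12V^2\ge\tfrac12V^2 .$$
We have $\|\bar g_s\|\le\sqrt L$ and $\|v\|\le V\sqrt{\kappa/\mu}$. The term $k=s'$ and (12) give $V^2\ge1/(2\kappa)$. Therefore $|\beta_s|\ge V/(2\kappa)\ge(2\kappa)^{-3/2}$, and
$$\prod_{k=s+2}^{s'}\frac{q_{k-1}}{p_k}=|\beta_s|\,\frac{p_{s+1}}{q_{s'}}\ge(2\kappa)^{-5/2}\ge2^{-n}.$$
By (11), the geometric mean of the $n$ numbers $p_k+q_{k-1}$ is at most $1/(2n)$. The inequality of arithmetic and geometric means then gives
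$$\Sigma:=\sum_{k=s+2}^{s'}\sigma_k\ge n\ell\cdot\tfrac12\cdot2n=\ell n^2 .\tag{13}$$

### C.3 Triangular Truncation

Let $G$ be the matrix with the $n$ columns
$$\sqrt{\sigma_k}\,g_k=-\omega_k\Pi_{k-1}Ee_k,\qquad\omega_k=t_k\sqrt{\sigma_k},\qquad s+2\le k\le s'.$$
By Lemma 3, $\omega_k\le1$, and each column has squared norm at most $L\omega_k^2E_{kk}\le L\ell$. Set $b=\lfloor L/\ell\rfloor$ and $j=\lceil\log_2(n/b)\rceil$. We claim that
$$\|G\|\le(j+2)L .\tag{14}$$

The part $\Pi_{s'}G$ has norm at most $L$. The remainder is an $n\times n$ lower triangular matrix in the basis $e_{s+2},\dots,e_{s'}$. Pad it with zeros to size $2^jb$ and bisect it $j$ times.

At each level, the off-diagonal blocks occupy disjoint rows and columns. Each is, up to sign, a submatrix of $E$ with columns scaled by the $\omega_k$. Each level therefore has norm at most $L$. The remaining $b\times b$ diagonal blocks have Frobenius norm at most $\sqrt{bL\ell}\le L$. This proves (14).

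### C.4 Rate of Convergence

The point $\hat x=\Sigma^{-1}\sum_{k=s+2}^{s'}\sigma_kx_k$ belongs to $x_0+\mathcal S_{s'}$. By (13) and (14),
$$\frac\mu2<\mu r_{s'}^2\le\|\nabla f(\hat x)\|^2\le\frac{\|G\|^2}\Sigma\le\frac{(j+2)^2L^2}{\ell n^2}.$$
Put $R=\sqrt{\ell/\mu}$ and $y=n\ell/L$. Since $b\ge L/(2\ell)$, we have $j\le2+\log_2y$. Thus
$$y<\sqrt2\,R\,(4+\log_2y).$$
On the other hand, $y\ge y_1:=12R(1+2\ln R)$, and
$$\sqrt2\,(4+\log_2y_1)\le11+7\ln R\le y_1/R .$$
The function $y/(4+\log_2y)$ increases on $[1,\infty)$, so this is a contradiction.

Hence $r_k^2$ is at least halved every $n+1\le14N_+$ steps. For $k\ge1$,
$$f(x_k)\le f(\bar x_{k-1})\le2^{-\lfloor(k-1)/(n+1)\rfloor}f(x_0)\le2\exp\big(-k/(21N_+)\big)f(x_0).$$
The statement about other step sizes follows from Proposition 1. ∎

## D Proofs of the Remaining Results

### D.1 Proposition 2

In Lemma 1, take
$$A=I-Z/2,\qquad u=A^{-1}(e_1+\delta e_d),\qquad T=\operatorname{diag}(\tfrac14,\epsilon,\dots,\epsilon),\qquad D=2I .$$
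Then $u$ is positive, $u_1=1$, $\|u\|\le2$, $u_d\ge\delta$, and $I\preceq Q\preceq9I$. By (3),
$$AA^T+\hat E=(A-I)(A-I)^T+AUT+(AUT)^T-T .$$
Since $AUe_1=e_1+\delta e_d$, this tends to $\frac14\big(I+\delta(e_1e_d^T+e_de_1^T)\big)$ as $\epsilon\to0$. Thus $\|B_{\rm ref}-I\|\le2\delta$ for small $\epsilon$.

For $1\le k<d$, let primes denote trailing blocks of size $d-k$. The Schur complement of the leading block of $AA^T+\Pi_k\hat E\Pi_k$ is
$$\tfrac14Z'Z'^T+\epsilon\big(A'U'+(A'U')^T-I\big).$$
Its first diagonal entry is $\epsilon$, the rest of its first row is $O(\epsilon)$, and the remaining block is $I/4+O(\epsilon)$. It is therefore positive definite for small $\epsilon$. Lemma 1 applies and gives $r_{d-1}\ge\delta$ and $r_0\le2$. Proposition 1 concludes. ∎

### D.2 Theorem 3 and Corollary 2

Let $E\succeq0$ and $\eta=\|Q^{-1/2}EQ^{-1/2}\|$, so that $B_{\rm ref}\preceq\kappa Q$ means $\eta\le\kappa-1$. Write $f_k=f(x_k)$. By (7),
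$$2f_1=t_1^2\|Q^{-1/2}Ee_1\|^2\le\eta\,t_1^2E_{11},\tag{15}$$
with equality when $E$ has rank one. By (9), $t_1^2E_{11}=2\Phi(r_1^2/2)$, where
$$\Phi(s)=\sqrt{(f_0-s)(f_1-s)}-(f_1-s)=\frac{f_0-f_1}{1+\sqrt{1+(f_0-f_1)/(f_1-s)}} .$$
This function is continuous and strictly decreasing for $s<f_1$.

*Necessity.* Appendix A shows that the $f_k$ decrease strictly and that $f_2<r_1^2/2<f_1$. Then (15) gives $f_1<(\kappa-1)\Phi(f_2)$, which is (6).

*Sufficiency.* Set $r_0^2=2f_0$ and $r_d=0$. For $1\le k<d$, choose $r_k^2\in(2f_{k+1},2f_k)$. By (6), we can take $r_1^2$ close enough to $2f_2$ that $f_1\le(\kappa-1)\Phi(r_1^2/2)$. Define $u_k>0$ and $\tau_k>0$ by
$$u_k^2=r_{k-1}^2-r_k^2,\qquad\frac{\tau_ku_k}{1+\tau_k}=\sqrt{2f_k-r_k^2}.$$
Apply Lemma 1 with $D=I$ and $\hat E=ww^T$, where $w_k=\sqrt{\tau_k}$, solving (3) for $A$. The iterates have the prescribed values. Equality in (15) gives $\eta\le\kappa-1$. ∎

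*The corollary.* Let $\nu=(\kappa-1)/(\kappa+1)$. For $k\ge2$, we have $f(x_k)\le f(\bar x_1)\le\nu^2f(x_0)$ by Kantorovich's bound for one steepest descent step.

Conversely, use the same rank-one construction with $r_0=1$, $r_1=\nu$, $\tau_1=\nu$, and $\tau_k=1$ for $k\ge2$. Then
$$2f_1=\frac{2\nu^2}{1+\nu},\qquad t_1^2E_{11}=\frac{\nu(1-\nu)}{1+\nu},\qquad\eta=\frac{2\nu}{1-\nu}=\kappa-1 .$$
Taking $u_2,\dots,u_{d-1}$ small makes $r_{d-1}$ arbitrarily close to $\nu$. Proposition 1 concludes. ∎

### D.3 Proposition 3

Take $x_\star=0$ and $H_{\rm ref}=Q^{-1}-ww^T$. As in Proposition 1, $H_k=Q^{-1}-\Pi_k'ww^T\Pi_k'$, where $\Pi'_k$ projects onto the orthogonal complement of $\operatorname{span}\{g_j-g_0:j\le k\}$. The iteration becomes
$$x_k=(w^T\Pi_{k-1}'g_0)\,\Pi_{k-1}'w .\tag{16}$$

Let $\theta=1-1/\kappa$ and $w_k=e_k+\dots+e_d$, and take $w=w_1$. Put $c_1=\sqrt\theta$ and $c_k=\epsilon$ for $k\ge2$. Define $g_0$ by $w_k^Tg_0=c_k$ for all $k$, and set $x_k=c_kw_k$ for $1\le k\le d$. These vectors form a basis, so we may define $Q$ by
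$$x_1^TQx_1=\theta^2,\qquad x_k^TQx_k=2f_k\ \ (k\ge2),\qquad x_j^TQx_k=\epsilon^2\ \ (j\ne k).$$
For small $\epsilon$, we have $Q\succ0$. Set $x_0=Q^{-1}g_0$.

Since $x_j^Tg_0=c_j^2$, the number $x_j^T(Qx_k-g_0)$ is zero for $j>k$ and, for small $\epsilon$, nonzero for $j=k$. Hence $g_1-g_0,\dots,g_k-g_0$ span the first $k$ coordinates, and the points $x_k$ satisfy (16).

Finally, $w^TQw=\theta$, which gives $Q\preceq H_{\rm ref}^{-1}\preceq\kappa Q$. Also $2f(x_0)=g_0^TQ^{-1}g_0\to1$ as $\epsilon\to0$, so $f(x_0)\le1$ for small $\epsilon$. ∎
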